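# Stability of Leaderless Resource Consumption Networks Without Restocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaderless resource consumption networks are known to be globally stable when agents may exert negative effort, that is, restock the resource. We ask whether stability survives when they cannot. For strongly connected leaderless networks with nonnegative efforts and smallest scarcity threshold $\rho\in(0,1)$, we prove global asymptotic stability whenever the agents' ecological gains sum to at most $\rho/2$. The constant is exact: for every larger sum, some directed ring has an unstable equilibrium and some directed ring has a periodic orbit. We also show that the uniformly weighted complete network is globally stable for all gains. In contrast, every strongly connected network with a missing tie admits leaderless parameters that produce a periodic orbit, even though all agents consume at equilibrium.

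## I. Introduction

A community that depends on a renewable resource can stop harvesting it, but often cannot put it back. Forests can be replanted, while most marine fisheries cannot be restocked. A stability guarantee for a consumption model applies to such resources only if it does not rely on restocking.

This paper considers the socio-ecological model of [2], [3], in which agents adjust their efforts in response to the resource and to their neighbors. Ruf, Hale, Manzoor and Muhammad [1] proved that the resource and the total effort are globally stable when the network is leaderless. Efforts may be negative in their model, and they observe that the equilibrium of their star network requires one agent to contribute resource. We ask whether a leaderless network is still stable if each effort stops at zero.

Other results on the model also allow negative effort. The two-agent case is treated in [4], which reports a limit cycle in the presence of a leader. Global stability for $n$ agents is proved in [5] under a different balance condition. On a leaderless network that condition forces all ecological gains to be equal. In that case the standard argument for projected primal-dual dynamics [6] also handles the constraint (see Section V). Constrained integral control has been studied for passive plants [7] and for decentralized controllers [8], and [9] proves convergence for a related threshold model with bounded extraction. To our knowledge, none of these results covers constrained agents who imitate each other and have unequal gains.

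The difficulty is that the constraint destroys the two-dimensional aggregation on which [1] rests. We replace it by a dissipation inequality that holds for every leaderless network. It is obtained by comparing the efforts with a whole family of steady profiles, an idea borrowed from the entropies of Kruzhkov [10] and Audusse and Perthame [11] for conservation laws.

Section II states the model. Section III proves a stability criterion that is independent of the topology (Theorem 1) and one that is independent of the gains (Theorem 2). Section IV shows that the constant in the first (Theorem 3) and the completeness of the graph in the second (Theorem 4) cannot be relaxed. Sections V and VI contain the discussion and conclusion.

## II. System Dynamics

We use the non-dimensional variables of [1]. We write $c^+=\max(c,0)$ and $c^-=\max(-c,0)$. Vector inequalities are componentwise, and $|\cdot|$ is the Euclidean norm.

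### A. The Ecological Sub-model

A resource $x>0$ is harvested by $n\ge2$ agents with efforts $y_i$:
$$\dot x=x(1-x-u),\qquad u=\mathbf 1^Ty. \tag{1}$$

### B. The Social Sub-model

Agent $i$ has a scarcity threshold $\rho_i$, an ecological gain $a_i>0$ and a social orientation $s_i>0$. In the notation of [1], $a_i=b_i(1-\nu_i)$ and $s_i=b_i\nu_i$. The ties satisfy $\omega_{ij}\ge0$, $\omega_{ii}=0$ and $\sum_j\omega_{ij}=1$. Put
$$r_i=a_i\rho_i,\qquad (Ly)_i=s_i\sum_j\omega_{ij}(y_i-y_j).$$
The efforts obey
$$\dot y=ax-r-Ly+\ell,\qquad y\ge0,\quad \ell\ge0,\quad y^T\ell=0. \tag{2}$$
An agent with positive effort behaves exactly as in [1]. The term $\ell_i$ only prevents a zero effort from decreasing further.

Equations (1)–(2) form a projected dynamical system on $\mathcal X=(0,\infty)\times[0,\infty)^n$. Such a system, with a locally Lipschitz vector field, has unique absolutely continuous solutions that depend continuously on initial data and parameters [12]. Relations involving time derivatives hold almost everywhere. We often use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

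### C. Influence and Leadership

**Assumption 1.** The graph of ties is strongly connected, and the network is leaderless: $\sum_j(s_i\omega_{ij}-s_j\omega_{ji})=0$ for all $i$. Equivalently, $\mathbf 1^TL=0$. △

**Assumption 2.** The smallest threshold $\rho=\min_i\rho_i$ lies in $(0,1)$. △

Assumption 2 says that thresholds are positive and that some agent regards the unharvested resource as abundant. By [1, Lemma 1] and the Perron–Frobenius theorem, any strongly connected ties satisfy Assumption 1 for suitable $s_i>0$, which may be scaled by a common factor.

Under Assumption 1 the range of $L$ is $\mathbf 1^\perp$, and for some $\gamma>0$,
$$d^TLd=\tfrac12\sum_{i,j}s_i\omega_{ij}(d_i-d_j)^2\ge\gamma|d|^2\qquad\text{for }d\in\mathbf 1^\perp. \tag{3}$$

## III. Global Asymptotic Stability Without Restocking

Assumptions 1 and 2 hold throughout this section. We derive the aggregate dynamics, locate the equilibrium, and then construct two Lyapunov functions.

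### A. Aggregate Dynamics

Define
$$K=\sum_ia_i,\qquad \bar\rho=\frac{\mathbf 1^Tr}{K},\qquad p=\bar\rho-\frac{\mathbf 1^T\ell}{K},\qquad q=1-x-u.$$
Summing (2) gives
$$\dot x=xq,\qquad \dot u=K(x-p),\qquad \dot q=-xq+K(p-x). \tag{4}$$
In [1] the effective threshold $p$ is the constant $\bar\rho$. Here it depends on the state of the whole network.

Where $y_i=0$ we have $\dot y_i=0$ and $(Ly)_i\le0$. Hence $\ell_i\le a_i(\rho_i-x)^+$, and so
$$\min(x,\rho)\le p\le\bar\rho. \tag{5}$$
Also, $(Ly)_i\ge0$ for an agent with maximal effort, which gives the following property.

**(P)** While $x\le\rho-\epsilon$ with $\epsilon>0$, the quantity $\max_iy_i$ falls at rate at least $\epsilon\min_ia_i$ until it reaches zero, and then stays there.

### B. Equilibrium

Call $y\ge0$ a *rest profile at level* $c\ge0$ if the vector $\Lambda=Ly+r-ca$ satisfies $\Lambda\ge0$ and $y^T\Lambda=0$. Since $\mathbf 1^T\Lambda=K(\bar\rho-c)$, this requires $c\le\bar\rho$.

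**Lemma 1.** There is a continuous nondecreasing map $Y:[0,\bar\rho]\to[0,\infty)^n$ such that $Y(c)$ is the only rest profile at each level $c<\bar\rho$, and the rest profiles at level $\bar\rho$ are $Y(\bar\rho)+h\mathbf 1$, $h\ge0$. System (1)–(2) has a unique equilibrium $(x^*,y^*)$ in $\mathcal X$.

*Proof.* We use the least-element argument of [13]. Let $C(c)=\{y\ge0:Ly\ge ca-r\}$. This closed set is nonempty, because $Ly=\bar\rho a-r$ is solvable and $L\mathbf 1=0$. The off-diagonal entries of $L$ are nonpositive, so $C(c)$ is closed under componentwise minima. It therefore has a least element $Y(c)$.

This element is a rest profile, since $Y_i$ could be lowered if both $Y_i$ and $\Lambda_i$ were positive. The sets $C(c)$ shrink as $c$ grows, so $Y$ is nondecreasing. Also $Y(0)=0$.

Let $y\ne Y(c)$ be another rest profile, and put $d=y-Y(c)\ge0$. At an index maximizing $d_i$ we have $y_i>0$, and hence $(Ld)_i\le0$. Every $j$ with $\omega_{ij}>0$ is then also a maximizer. By strong connectivity, $d=h\mathbf 1$ with $h>0$. Thus all $y_i>0$, so $\Lambda=0$ and $c=\bar\rho$. Conversely, $\Lambda=0$ at level $\bar\rho$, so all these translates are rest profiles.

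If $c_k\to c$, every limit point of $Y(c_k)$ is a rest profile at level $c$ that lies below $Y(\bar\rho)$. It must equal $Y(c)$, which proves continuity.

Finally, $c+\mathbf 1^Ty$ increases continuously and strictly from $0$ to $\infty$ along the curve of rest profiles. The equilibrium is the one point where it equals $1$. ∎

### C. An Invariance Principle

Call a solution *complete* if it is defined for all $t\in\mathbb R$ and stays in a compact subset of $\mathcal X$. The following is a version of LaSalle's principle.

**Lemma 2.** Let $V:\mathcal X\to\mathbb R$ be continuous and nonincreasing along complete solutions. Suppose that $x$ is constant on every complete solution along which $V$ is constant. Then the equilibrium is globally asymptotically stable in $\mathcal X$.

*Proof.* We first show that forward orbits are precompact in $\mathcal X$. Clearly $x\le\max(1,x(0))$. When $u\ge2$, equation (4) gives $\frac{d}{dt}(u+Kx)\le0$, so $u$ and $q$ are bounded. By (P), any stay of $x$ below $\rho/2$ has $y=0$, and hence $\dot x>0$, after a bounded time. Thus $x$ is bounded away from zero.

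Next, consider a complete solution with constant $x$. Then $u$ is constant, so $d(t)=y(t+h)-y(t)$ lies in $\mathbf 1^\perp$ for every $h$. By (2), $d^T(\ell(t+h)-\ell(t))\le0$, and (3) gives $\frac d{dt}|d|^2\le-2\gamma|d|^2$. Since $d$ is bounded on $\mathbb R$, it vanishes. The solution is therefore the equilibrium.

The backward and forward limit sets of any complete solution consist of complete solutions with constant $V$. Both are therefore the equilibrium. Hence $V$ has the same limit at both ends and is constant. So the equilibrium is the only complete solution, and it attracts every forward orbit.

Suppose it were not Lyapunov stable. Then solutions starting ever closer to it would first reach some fixed small sphere around it at times tending to infinity. Shifting these times to zero and passing to a limit would give a complete solution through that sphere, a contradiction. ∎

### D. Global Stability on Arbitrary Networks

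Define
$$S(y)=\int_\rho^{\bar\rho}\sum_i\big(y_i-Y_i(c)\big)^+dc,\qquad X=(x-\rho)^+,\qquad P=(p-\rho)^+.$$

**Lemma 3.** Every solution satisfies $\dot S\le\frac K2(X^2-P^2)$.

*Proof.* Fix $c$, let $\Lambda$ be the vector associated with $Y(c)$, and put $d=y-Y(c)$. Then
$$\dot d=a(x-c)-Ld-(\Lambda-\ell),\qquad \mathbf 1^T(\Lambda-\ell)=K(p-c).$$
Set $\sigma_i=1$ if $d_i>0$, or if $d_i=0$ and $\Lambda_i>\ell_i$. Otherwise set $\sigma_i=0$. Since $\dot d_i=0$ almost everywhere on $\{d_i=0\}$, we have $\frac d{dt}\sum_id_i^+=\sigma^T\dot d$.

From $\sigma_i(d_j-d_i)\le d_j^+-d_i^+$ and leaderlessness,
$$-\sigma^TLd\le-\mathbf 1^TLd^+=0.$$
If $d_i>0$ then $\ell_i=0$, and if $d_i<0$ then $\Lambda_i=0$. Therefore
$$\sigma^T(\Lambda-\ell)=\sum_i(\Lambda_i-\ell_i)^+\ge K(p-c)^+.$$
It follows that
$$\frac d{dt}\sum_id_i^+\le K(x-c)^+-K(p-c)^+.$$
Integrating over $c\in[\rho,\bar\rho]$ and using $p\le\bar\rho$ gives the claim. ∎

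We also need a floor for the resource. Put
$$w=1-\rho-u=q+x-\rho,\qquad\text{so that}\quad \dot w=K(p-x).$$

**Lemma 4.** Every complete solution satisfies $x\ge\rho-K$.

*Proof.* Since $p\ge0$, equation (4) gives $\frac d{dt}(q+K)\ge-x(q+K)$. As $q$ is bounded and $\inf x>0$, integration from $-\infty$ yields $q\ge-K$.

Whenever $w<-K$, we have $x-\rho\le w+K<0$, and so $\dot w\ge0$ by (5). Suppose $w(t_0)=-K-\epsilon$ with $\epsilon>0$. Then $w\le-K-\epsilon$ and $x\le\rho-\epsilon$ for all $t\le t_0$. Property (P) forces $y(t_0)=0$, which gives $w(t_0)=1-\rho>0$. This contradiction shows that $w\ge-K$.

Hence $q\ge\rho-K-x$. If $x$ were ever below $\rho-K$, it would tend to zero backward in time, which is impossible for a complete solution. ∎

**Theorem 1.** Under Assumptions 1 and 2, the equilibrium of (1)–(2) is globally asymptotically stable in $\mathcal X$ if
$$2\sum_{i=1}^na_i\le\min_i\rho_i. \tag{6}$$

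*Proof.* Put $e=\rho-x$, $\alpha=2K\log(\rho/x)$ and $D=p-x$. Then
$$q=w+e,\qquad\dot w=KD,\qquad\dot\alpha=-2Kq.$$
Consider $V=S+F$, where
$$F=\begin{cases}\tfrac12(w^2+q^2),&x\ge\rho,\\[2pt] w^2+\alpha w+\tfrac12\alpha^2,&x\le\rho,\ w\ge0,\\[2pt] \max\big(w^2,\tfrac12\alpha^2\big),&x\le\rho,\ w\le0.\end{cases}$$
The expressions agree on overlaps, so $V$ is locally Lipschitz.

On a complete solution, $x\ge\rho/2$ by Lemma 4 and (6). Convexity of $\log(\rho/x)$ on $[\rho/2,\rho]$, together with $2K\le\rho$, then gives
$$0<\alpha\le(2\log2)\,e<\sqrt2\,e\qquad\text{whenever }x<\rho. \tag{7}$$
We bound $\dot V$ along such a solution using Lemma 3.

*Case 1: $x\ge\rho$.* By (5), $p\ge\rho$, so $P=X+D$. Also $w=q+X$. Therefore
$$\begin{aligned}\dot V&\le K(2q+X)D-xq^2-KXD-\tfrac K2D^2\\&=-(x-2K)q^2-\tfrac K2(D-2q)^2\le0.\end{aligned}$$

*Case 2: $x<\rho$ and $w\ge0$.* Here $X=0$ and $D\le e+P$. Maximizing over $P$ and using (7),
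$$\begin{aligned}\dot V/K&\le(2w+\alpha)(e+P)-2(w+\alpha)(w+e)-\tfrac12P^2\\&\le(2w+\alpha)e+\tfrac12(2w+\alpha)^2-2(w+\alpha)(w+e)\\&=\alpha\big(\tfrac12\alpha-e\big)<0.\end{aligned}$$

*Case 3: $x<\rho$ and $w<0$.* Here $\dot S\le0$, and $\dot w\ge0$ by (5). If $w^2\le\alpha^2/2$, then (7) gives $q=e-|w|>0$, so $\dot V\le-2K\alpha q<0$. Otherwise $\dot V\le2w\dot w\le0$.

Thus $V$ is nonincreasing. Suppose that it is constant. Case 1 gives $q=0$ on the open set $\{x>\rho\}$, so $x$ is constant if this set is nonempty.

If the set is empty, Cases 2 and 3 give $\dot w=0$ almost everywhere on $\{x<\rho\}$. On $\{x=\rho\}$ the resource is at a maximum, so $w=q=0$, and again $\dot w=0$ almost everywhere. Hence $u$ is constant. Then (1) is an autonomous logistic equation, and its only solutions confined to a compact subset of $(0,\infty)$ for all time are constant. Lemma 2 completes the proof. ∎

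### E. Global Stability on Well-Mixed Networks

Call a network *well mixed* if $\omega_{ij}=1/(n-1)$ for all $i\ne j$. Every two-agent network is well mixed.

**Theorem 2.** Under Assumptions 1 and 2, the equilibrium of a well-mixed network is globally asymptotically stable in $\mathcal X$ for all gains $a_i>0$.

*Proof.* Leaderlessness makes the $s_i$ equal. With $\beta=s_1/(n-1)$ and $\lambda=n\beta$, equation (2) becomes
$$\dot y_i=\psi_i(x)-\beta q-\lambda y_i+\ell_i,\qquad \psi_i(x)=a_i(x-\rho_i)+\beta(1-x).$$
Define $\hat x_i\ge x$ and $S_i$ by
$$\hat x_i+\lambda\log\hat x_i=x+\lambda\log x+ny_i,\qquad S_i=\int_1^{\hat x_i}\psi_i(c)^-\,\frac{dc}{c}.$$
We claim that
$$\dot S_i\le q\ell_i+\frac{xq^2}{4n}. \tag{8}$$

On $\{y_i=0\}$ we have $\hat x_i=x$, so $\dot S_i=q\,\psi_i(x)^-$. There also $\ell_i=(\beta q-\psi_i(x))^+$. Monotonicity of the positive part gives $q(\ell_i-\psi_i(x)^-)\ge0$, which proves (8) on this set.

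On $\{y_i>0\}$ we have $\ell_i=0$. Since $0\le\hat x_i-x\le ny_i$,
$$\psi_i(x)-\psi_i(\hat x_i)=(\beta-a_i)(\hat x_i-x)\le\lambda y_i.$$
Differentiating the definition of $\hat x_i$ therefore gives
$$(\hat x_i+\lambda)\frac{d}{dt}\log\hat x_i=xq+n\big(\psi_i(x)-\lambda y_i\big)\le xq+n\psi_i(\hat x_i).$$
With $m=\psi_i(\hat x_i)^-$, we obtain
$$\dot S_i\le\frac{mxq-nm^2}{\hat x_i+\lambda}\le\frac{x^2q^2}{4n(\hat x_i+\lambda)}\le\frac{xq^2}{4n}.$$
This proves (8).

By (4), the function $E=\frac12q^2+K(x-\bar\rho\log x)$ satisfies $\dot E=-xq^2-q\,\mathbf 1^T\ell$. Hence $V=E+\sum_iS_i$ satisfies $\dot V\le-\frac34xq^2$, and Lemma 2 applies. ∎

## IV. Oscillations in Leaderless Networks

The networks constructed here have all thresholds in $(0,1)$. If restocking were allowed, their resource levels would converge by [1, Theorem 1].

### A. Directed Rings

We use the following form of the Hopf bifurcation theorem [14]. Consider a smooth one-parameter family of vector fields with a branch of equilibria whose Jacobians are nonsingular. Suppose the number of eigenvalues with positive real part changes across a parameter value that is isolated among those having imaginary eigenvalues. Then nonconstant periodic orbits accumulate at that equilibrium and parameter value.

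**Theorem 3.** Let $0<\rho<\rho'<1$ and $K>\rho/2$. There is a directed ring, with positive gains summing to $K$ and with all thresholds equal to $\rho$ except one equal to $\rho'$, that has the following properties. For one common value of the social orientations, its equilibrium is unstable. For some common value, it has a nonconstant periodic orbit.

*Proof.* Let $n=N+1$. Agent $i$ observes only agent $i-1$ modulo $n$, and all $s_i=\lambda$. Assumption 1 then holds. Give agent $n$ the threshold $\rho'$. Fix $\kappa\in(\rho/2,K)$ and set
$$a_1=\kappa,\qquad a_2=\dots=a_N=\theta,\qquad a_n=K-\kappa-(N-1)\theta.$$
We first take $\theta=0$ and study the smooth system obtained by holding $y_n=0$. With $\tau=N/\lambda$, its equilibrium is
$$x^*=\rho+\frac{1-\rho}{1+\kappa\tau},\qquad y_i^*=\frac{\kappa(x^*-\rho)}{\lambda}>0\quad(i\le N).$$
The unconstrained velocity of agent $n$ at this point is $a_n(x^*-\rho')+\kappa(x^*-\rho)$. It is negative for all $\tau\ge\tau_0$, where $\tau_0$ does not depend on $N$. For these $\tau$, solutions of the smooth system that stay near its equilibrium also solve (1)–(2).

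In the linearization, the transfer function from $x$ to $y_i$ is $\kappa\lambda^{i-1}/(z+\lambda)^i$. Summing over $i\le N$ gives the characteristic polynomial
$$\chi(z)=\frac{(z^2+x^*z+\kappa x^*)(z+\lambda)^N-\kappa x^*\lambda^N}{z},\qquad\chi(0)>0.$$

*An unstable value of $\lambda$.* The nonzero roots of $\chi$ are the nonzero solutions of
$$1+\frac z\kappa+\frac{z^2}{\kappa x^*}=\Big(1+\frac{\tau z}{N}\Big)^{-N}. \tag{9}$$
Replace the right side by its limit $e^{-\tau z}$ as $N\to\infty$. Taking logarithms, we seek a small solution of
$$Tz=2\pi\mathrm i-Bz^2+O(z^3),\qquad T=\tau+\frac1\kappa,\qquad B=\frac1{\kappa x^*}-\frac1{2\kappa^2}.$$
For large $\tau$, the contraction principle gives a solution
$$z=\frac{2\pi\mathrm i}{T}+\frac{4\pi^2B}{T^3}+O(T^{-4}).$$
Since $B\to(2\kappa-\rho)/(2\kappa^2\rho)>0$, its real part is positive for some fixed $\tau\ge\tau_0$. By Hurwitz's theorem, (9) has a solution with positive real part for large $N$. Fix such an $N$ and put $\lambda_1=N/\tau$.

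*A stable value of $\lambda$.* Now let $\lambda\to0$ with $N$ fixed. Two roots of $\chi$ tend to those of $z^2+\rho z+\kappa\rho$. Moreover,
$$\lambda^{1-N}\chi(\lambda z)\to\kappa\rho\,\frac{(1+z)^N-1}{z}.$$
So the other $N-1$ roots are $\lambda(e^{2\pi\mathrm ik/N}-1+o(1))$ for $1\le k<N$. All roots therefore have negative real part at some $\lambda_0\in(0,\lambda_1)$.

*Positive gains and bifurcation.* By compactness of $[\lambda_0,\lambda_1]$, the nonsingularity of the Jacobian and all the strict inequalities above persist for small $\theta>0$. This proves instability at $\lambda_1$.

The product $\prod_{j,k}(z_j+z_k)$ over the eigenvalues is analytic in $\lambda$ and nonzero at $\lambda_0$. Imaginary eigenvalues thus occur at only finitely many values in $[\lambda_0,\lambda_1]$. The number of unstable eigenvalues changes at one of them. The Hopf theorem gives periodic orbits arbitrarily near the equilibrium, and these solve (1)–(2). ∎

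### B. Networks with a Missing Tie

In Theorem 3 one agent abstains at equilibrium. The next result shows that global stability can fail even when nobody does.

**Theorem 4.** Let the ties $\omega$ be strongly connected, with at least one zero off-diagonal entry. There are leaderless social orientations, positive gains and thresholds in $(0,1)$ for which the equilibrium of (1)–(2) has all $y_i^*>0$, is locally exponentially stable, and coexists with a nonconstant periodic orbit.

*Proof.* We arrange for one agent to reach zero while the total effort is above its equilibrium value. The constraint then adds energy to the oscillation.

*Step 1: Parameters.* Let $L_0$ be a leaderless matrix for the given ties. Strong connectivity provides $k\ne j$ with $\omega_{kj}=0$ and $\omega_{kl}\omega_{lj}>0$ for some $l$. Then $(L_0^2)_{kj}>0$.

For small $\mu>0$, the matrix $\hat L=\mu L_0$ satisfies
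$$(I+\hat L^2)^{-1}=I-\mu^2L_0^2+O(\mu^4),$$
so this inverse has a negative $(k,j)$ entry. Hence there is a vector $\hat a$ with positive entries summing to one such that
$$g=(I+\hat L^2)^{-1}\hat a\quad\text{has}\quad g_k<0.$$
Put $h=\hat Lg$ and $T_i=(g_i^2+h_i^2)^{1/2}$. Then $\mathbf 1^Tg=1$, $\mathbf 1^Th=0$ and $\hat Lh=\hat a-g$.

Choose $y^*$ with positive entries summing to $1/2$, taking $y_k^*$ so small that
$$A_0:=y_k^*/T_k\quad\text{satisfies}\quad A_0T_i<y_i^*\quad(i\ne k).$$
For small $\epsilon>0$, set
$$L=\frac{\hat L}\epsilon,\qquad a=\frac{2\hat a}{\epsilon^2},\qquad\rho_i=\frac12\Big(1-\epsilon\frac{(\hat Ly^*)_i}{\hat a_i}\Big)\in(0,1).$$
The equilibrium is $(1/2,y^*)$, and the constraint is inactive near it. Its eigenvalues are the roots of $z^2+z/2+K/2$ and the eigenvalues of $-L$ on $\mathbf 1^\perp$. It is therefore locally exponentially stable.

*Step 2: Rescaling.* Write
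$$x=\tfrac12e^{\epsilon\xi},\qquad\delta=y-y^*,\qquad v=\mathbf 1^T\delta,\qquad\hat\ell=\epsilon\ell.$$
Let $\phi(\xi)=(e^{\epsilon\xi}-1)/\epsilon$. In the time variable $t/\epsilon$,
$$\xi'=-v-\tfrac\epsilon2\phi,\qquad\delta'=\hat a\phi-\hat L\delta+\hat\ell.$$
This projected system extends to $\epsilon=0$ with $\phi=\xi$. Define
$$\zeta=\delta-gv-h\xi\in\mathbf 1^\perp,\qquad H=\tfrac12v^2+\int_0^\xi\phi.$$
Then $v'=\phi+\mathbf 1^T\hat\ell$ and, uniformly on bounded sets,
$$H'=v\,\mathbf 1^T\hat\ell-\tfrac\epsilon2\phi^2,\qquad\zeta'=-\hat L\zeta+(I-g\mathbf 1^T)\hat\ell+O(\epsilon). \tag{10}$$

*Step 3: The return map.* For $\epsilon=0$, the circle $\xi^2+v^2=A_0^2$, $\zeta=0$ is an orbit of period $2\pi$ with $\hat\ell=0$. It touches the boundary of the orthant at a single point. Only $y_k$ vanishes there, and $v=-A_0g_k/T_k>0$.

Start a solution at $(\xi,v,\zeta)=(0,-A,\zeta_0)$. By continuous dependence and transversality, there are $\eta,v_0>0$ such that the following hold whenever $|A-A_0|\le\eta$, $|\zeta_0|\le\eta$ and $0\le\epsilon\le\eta$:

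- After one turn, lasting between $\pi$ and $3\pi$, the solution reaches a point $(0,-A_1,\zeta_1)$ with $A_1>0$. This point depends continuously on $(A,\zeta_0,\epsilon)$.
- During the turn only $\hat\ell_k$ can be nonzero, and only while $v\ge v_0$.

Let $m$ be the integral of $\hat\ell_k$ over the turn. By (10) and (3), there are constants $C$ and $\vartheta<1$ with
$$\tfrac12(A_1^2-A^2)\ge v_0m-C\epsilon,\qquad|\zeta_1|\le\vartheta|\zeta_0|+C(m+\epsilon). \tag{11}$$

When $\epsilon=0$ and the constraint is ignored, $\xi^2+v^2$ is conserved and $|\zeta|$ does not increase. We can therefore fix $R\in(0,\eta]$ such that, for $|\zeta_0|\le R$, this unconstrained solution keeps all efforts positive if $A=A_0-\eta$, and makes $y_k$ negative during the turn if $A=A_0+\eta$.

In the first case $m=0$ for small $\epsilon>0$, so $H$ strictly decreases over the turn. In the second case $m>0$ at $\epsilon=0$, so $A_1>A$ by (11), and this persists for small $\epsilon$ by compactness. Thus, for small $\epsilon>0$ and all $|\zeta_0|\le R$,
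$$A_1<A\ \text{ if }A=A_0-\eta,\qquad A_1>A\ \text{ if }A=A_0+\eta. \tag{12}$$

*Step 4: A fixed point.* Let $\Pi$ be the nearest-point projection onto
$$[A_0-\eta,A_0+\eta]\times\{\zeta_0\in\mathbf 1^\perp:|\zeta_0|\le R\}.$$
By Brouwer's theorem, the map $(A,\zeta_0)\mapsto\Pi(2A-A_1,\zeta_1)$ has a fixed point. By (12), its first coordinate is not an endpoint, so $A_1=A$. Then (11) gives $m=O(\epsilon)$, and hence $|\zeta_1|<R$ for small $\epsilon$. Therefore $\zeta_1=\zeta_0$, and the solution is periodic. It is nonconstant because it passes through $v=-A\ne0$. ∎

## V. Discussion

The ring of Theorem 3 shows why the constraint matters. An abstaining agent still influences her neighbors but no longer responds to them, so she acts as a leader in a leaderless network. A change in effort travels around the ring and is absorbed when it reaches her. The resource therefore receives a delayed copy of its own feedback. Condition (6) says that the aggregate oscillator $z^2+\rho z+K\rho$ has damping ratio at least $1/\sqrt2$, so that it has no resonance to amplify this copy.

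The oscillations also require unequal gains. If all $a_i=a_1$, the usual primal-dual function [6]
$$V=a_1(x-x^*\log x)+\tfrac12|y-y^*|^2$$
satisfies $\dot V\le-a_1(x-x^*)^2$, and Lemma 2 applies. This is exactly the leaderless case of the condition in [5], which reads $s_i/a_i\ge\sum_k\omega_{ki}s_k/a_k$. Summing over $i$ turns these inequalities into equalities. Then $(s_i/a_i)$ and $(s_i)$ are both left Perron vectors of $\omega$, so the $a_i$ are equal.

Theorem 4 applies to the ties of the line, cycle and star networks drawn in [1], although its gains and thresholds differ from those simulated there. Together with Theorem 2, it shows that three is the smallest number of agents for which global stability can fail under Assumptions 1 and 2.

Condition (6) is optimal among conditions on $K$ and $\rho$ alone, but it is not necessary for a particular network. We have not determined whether the periodic orbits of Section IV attract nearby solutions, nor which nonuniform weights on a complete graph are stable for all gains.

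## VI. Conclusion

Without restocking, leaderlessness alone does not guarantee global stability. Under Assumptions 1 and 2, all networks with total gain $K$ and smallest threshold $\rho$ are globally stable exactly when $K\le\rho/2$. A strongly connected graph carries tie weights that give global stability for all admissible leaderless parameters exactly when it is complete.
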